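# The Price of Tightening the Expansion Bound of Parallel Greedy Best-First Search

Claude

*Autonomous unpublished manuscript*

## Abstract

One Bench At a Time (OBAT) is a parallel greedy best-first search (GBFS) whose expansions are within a constant factor of $N$, the number of expansions of sequential GBFS with worst-case tie-breaking. This factor is roughly $k$, the number of threads. We determine how much time it costs to reduce the factor to $t\le k$, for black-box search in synchronous rounds with a heuristic that is positive on non-goal states.

For deterministic algorithms and $t$ bounded away from 1, the best possible worst-case slowdown relative to OBAT is $2-t/k+1/(t-1)$, up to an error of $O(k^{-1/2})$. For randomized algorithms, with expansions bounded in expectation and time bounded on every run, it is $2-t/k$, up to an error of $1/k$. The lower bounds hold for all algorithms in the model, and the upper bounds are attained by throttled versions of OBAT. In particular, a randomized search can expand at most $N$ states in expectation, with no additive term, in at most twice OBAT's worst-case number of rounds. Every deterministic search that expands at most $N$ states has slowdown greater than $k/4$.

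## 1 Introduction

Greedy best-first search (Doran and Michie 1966) underlies many satisficing planners, and its behavior is hard to preserve on multiple threads. Kuroiwa and Fukunaga (2020) showed that simple parallelizations such as KPGBFS can expand arbitrarily many times more states than sequential GBFS. Their algorithm PUHF, and its refinements PUHF2–4 (Shimoda and Fukunaga 2023), expand a state only if GBFS would expand it under some tie-breaking policy.

Shimoda and Fukunaga (2025) showed that this restriction still allows an unbounded ratio, and they introduced OBAT. With $k$ threads, OBAT expands at most $N+k|p|$ states, where $N$ is the worst-case sequential count and $p$ is a solution path found by GBFS. It is therefore within a factor $k+1$ of sequential search. More recently, TOP-GBFS (Tomasz et al. 2026) combined a constant-factor bound with the guarantee that adding threads does not increase search time.

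OBAT's factor really is proportional to $k$, even when the heuristic is perfect. A smaller factor is trivial to obtain by switching threads off, but this gives up the speedup. We therefore ask how close to OBAT's running time an algorithm can stay if it must expand at most $tN$ states.

Let $\alpha_{\rm det}(t,k)$ and $\alpha_{\rm rand}(t,k)$ be the best slowdowns achievable by deterministic and randomized algorithms. Time is counted in synchronous rounds of expansions and compared with OBAT under its worst-case tie-breaking. A randomized algorithm must meet the expansion bound in expectation and the time bound on every run. In this model, defined fully in Section 2, we make three contributions.

(1) We determine the deterministic trade-off. For $1<t\le k$,

$$2-\frac tk+\frac1{t-1}-\frac{2}{\sqrt k}\Big(\frac t{t-1}\Big)^{3/2}\;\le\;\alpha_{\rm det}(t,k)\;\le\;2-\frac{\lfloor t\rfloor}k+\frac1{t-1}.$$

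The algorithm behind the upper bound is within a factor $t$ of GBFS with FIFO tie-breaking, and it returns the same solution.

(2) We determine the randomized trade-off. For $1\le t\le k$,

$$2-\frac tk\;\le\;\alpha_{\rm rand}(t,k)\;\le\;2-\frac{t-1}{k-1}.$$

The two sides differ by at most $1/k$. So OBAT's speed cannot be kept with any factor below $k$, while a slowdown of 2 suffices to remove the term $k|p|$ entirely. The latter requires randomization, since $\alpha_{\rm det}(1,k)\ge1+k/4$.

(3) We show that the upper bounds depend on OBAT being the reference algorithm. Relative to PUHF2 or KPGBFS, a factor $t<k$ forces slowdown at least $k/t$.

The earlier pathology results concern particular algorithms. To our knowledge, no lower bound on this trade-off was known, and no parallel GBFS was known to combine a factor independent of $k$ with a running time proportional to OBAT's.

Our algorithms use two ideas from other areas. Adjusting the amount of parallel work by feedback is used in adaptive scheduling (Agrawal et al. 2006) and in thread-level speculation (Estebanez et al. 2015). Searching one sibling before releasing the others is the Young Brothers Wait rule of game-tree search (Feldmann et al. 1989).

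Section 2 defines the model. Section 3 proves the lower bounds, on examples that motivate the algorithm of Section 4. Sections 5 and 6 analyze its deterministic and randomized versions, and Section 7 treats PUHF2 and KPGBFS.

## 2 Preliminaries and Background

**State Space Topology.** A topology consists of a finite set of states, a successor function $succ$, a non-goal initial state $s_{init}$, a set of goals, and a heuristic $h$. Goals have no successors, and some goal is reachable from $s_{init}$. We assume that $h=0$ on goals and $h>0$ elsewhere. The length $|p|$ of a path is its number of transitions.

**Greedy Best-First Search.** A state is *open* if it has been generated but not expanded. A *GBFS run* repeatedly expands an open state of minimum $h$-value, and ends when a goal becomes open. We write $N$ for the largest number of expansions in a GBFS run. We write $N_{\rm fifo}\le N$ for the number when ties go to the state generated first.

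**Progress States.** The high-water mark $hwm(s)$ is the minimum, over paths from $s$ to a goal, of the largest $h$-value on the path (Wilt and Ruml 2014). Let $level(s)=\min_{s'\in succ(s)}hwm(s')$. Empty minima are $\infty$. For a non-goal state,

$$hwm(s)=\max(h(s),level(s)).$$

Such a state is a *progress state* if $h(s)>level(s)$ (Heusner, Keller, and Helmert 2017). Every predecessor of a goal is a progress state.

**Parallel Search in Rounds.** An algorithm with $k\ge2$ threads initially knows only $s_{init}$ and its $h$-value. In each *round* it expands between 1 and $k$ generated, unexpanded states, and learns their successors and the successors' $h$-values. It may stop only after a goal has been generated. All other computation is free. We write $W$ for the number of expansions and $T$ for the number of rounds. A randomized algorithm is a distribution over deterministic ones.

**OBAT.** A state is a *$b$-state* if it has a successor with a smaller $h$-value, and an *$a$-state* otherwise. OBAT keeps two queues ordered by $h$, called $Open$ and $Deferred$. The top of an empty queue has value $\infty$. With its threads in lock step, OBAT repeats the following until $Open$ contains a goal.

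- If $h(top(Deferred))\le h(top(Open))$, it removes a minimum state from $Deferred$ and inserts that state's new successors into $Open$. This takes no round.
- Otherwise it removes a *batch* from $Open$, consisting of $k$ states of minimum $h$-value, or all such states if there are fewer. It expands the batch in one round, inserts the new successors of the $a$-states into $Open$, and puts the $b$-states into $Deferred$.

We write $R$ for the largest number of rounds that OBAT takes, over all ways of breaking ties.

**Boundedness and Slowdown.** We use the notion of $t$-boundedness of Kuroiwa and Fukunaga (2020), with worst-case GBFS as the reference.

**Definition 1.** An algorithm is *$t$-bounded* if $\mathbb E[W]\le tN$ on every topology. It has *slowdown $\alpha$* if there is a constant $C$, independent of the topology, such that $T\le\alpha R+C$ on every topology and every run. The infima of the slowdowns of $t$-bounded deterministic and randomized algorithms are $\alpha_{\rm det}(t,k)$ and $\alpha_{\rm rand}(t,k)$.

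## 3 Unavoidable Slowdown of $t$-Bounded Search

A $t$-bounded algorithm must leave most tied states unexpanded while the heuristic appears to be leading it to a goal. If the descent ends in a dead end, it has to go back for those states, which OBAT has already expanded. The following topologies exploit this.

**Definition 2.** A *ladder* has layers $L_1,\dots,L_m$ of $k$ states each, followed by $L_{m+1}=\{z\}$. We set $h(s_{init})=m+2$, $h=m+2-i$ on $L_i$, and $succ(s_{init})=L_1$. A *layer state* is a member of $L_i$ with $i\le m$. It is either *live*, with successor set $L_{i+1}$, or *dead*, with no successors. Each of the $m$ layers contains a live state.

- In an *open ladder*, the only successor of $z$ is the goal.
- In a *blocked ladder*, $z$ has no successors. One layer state, the *key*, is given an additional successor $z'$. We set $h(z')=m+2$, and the only successor of $z'$ is the goal.

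**Lemma 1.** An open ladder with $D$ dead states has $N=m+2+D$. Under every tie-breaking policy, OBAT takes $m+2$ rounds on an open ladder and $m+3$ rounds on a blocked ladder.

*Proof.* On an open ladder, GBFS leaves a layer for good once it expands a live state there. The longest run therefore expands $s_{init}$, all dead states, one live state per layer, and $z$.

OBAT expands $s_{init},L_1,\dots,L_m,z$ in one round each. On an open ladder it then ends. On a blocked ladder it empties $Deferred$, because all deferred values are below $h(z')$, and expands $z'$ in one more round. ∎

On the open ladder with no dead states, $h$ is the exact goal distance. There OBAT expands $km+2$ states, while $N=m+2$.

**Lemma 2.** Suppose that on some open ladder a deterministic algorithm expands $z$ in round $T_0$, and has made $W_0$ expansions by the end of that round. Then on this ladder or on one of its blocked versions,

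$$T\ge T_0+m-W_0/k.$$

*Proof.* If $W_0\ge mk$, the open ladder suffices. Otherwise at least $mk-W_0>0$ layer states are unexpanded after round $T_0$.

Run the algorithm again with the answers of the open ladder, except that $z$ has no successors. While some layer state is unexpanded, these answers agree with the blocked ladder whose key is that state. No goal has been generated, so the algorithm must continue. Let $y$ be a layer state that it expands last. This happens no earlier than round $T_0+(mk-W_0)/k$. On the blocked ladder with key $y$, the algorithm makes the same choices up to and including that round. ∎

**Theorem 1.** Let $1\le t\le k$.

(a) Every $t$-bounded algorithm, deterministic or randomized, has slowdown at least $2-t/k$.

(b) For every $q$ with $0\le q<1/t$, every deterministic $t$-bounded algorithm has slowdown at least

$$1+\frac1{1-q}\Big(1-\frac{t}{(1-tq)k}\Big).$$

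*Proof.* (a) On the open ladder with no dead states, $W_0\le t(m+2)$ with positive probability, and $T_0\ge m+2$ always. Fix random choices for which this holds. Lemma 2 gives a ladder with $T\ge2m+2-t(m+2)/k$, and $R\le m+3$ by Lemma 1. Let $m\to\infty$.

(b) We construct an open ladder at random while the algorithm runs. Until $z$ is generated, the *front* is the deepest generated layer. A round is *active* if it expands a state of the front. An active round is *exhausting* if it expands all remaining states of the front.

After the algorithm has chosen the states of an active round, toss a coin that shows heads with probability $q$. If it shows heads and the round is not exhausting, declare the chosen states of the front dead. All other layer states are live. Every layer then contains a live state. So each outcome is an open ladder, and the algorithm behaves on it as it did during the construction.

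Let $S$ and $F$ count the active and the exhausting rounds. All the counts are bounded, and each coin is independent of everything that precedes it. Hence $\mathbb E[D]\le q\,\mathbb E[W_0]$. By $t$-boundedness and Lemma 1, every outcome has $W_0\le t(m+2+D)$. Together these give

$$\omega:=\frac{\mathbb E[W_0]}{mk}\le\frac{m+2}{m}\cdot\frac t{(1-tq)k}.$$

Exactly $m$ active rounds generate a new layer. The others are precisely the non-exhausting active rounds whose coin shows heads. Thus

$$\mathbb E[S]-m=q\,(\mathbb E[S]-\mathbb E[F]).$$

Different exhausting rounds complete different layers, so $F\le W_0/k$. It follows that $\mathbb E[S]\ge m(1-q\omega)/(1-q)$. Since $T_0\ge S$,

$$\mathbb E\Big[T_0+m-\frac{W_0}k\Big]\ge m\Big(\frac{1-q\omega}{1-q}+1-\omega\Big)=m\Big(1+\frac{1-\omega}{1-q}\Big).$$

Apply Lemma 2 to an outcome that attains at least this expectation, and let $m\to\infty$. ∎

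**Corollary 1.** We have $\alpha_{\rm det}(1,k)\ge1+k/4$. For $1<t\le k$ and $\eta=(t/(t-1))^{3/2}/\sqrt k$,

$$\alpha_{\rm det}(t,k)\ge2-\frac tk+\frac1{t-1}-2\eta.$$

*Proof.* For $t=1$, take $q=1-2/k$ in Theorem 1(b).

Now let $t>1$. If $t(t-1)>k$, then $1/(t-1)\le\eta$ and Theorem 1(a) suffices. Otherwise put $\delta=\sqrt{t(t-1)/k}$ and $q=(1-\delta)/t$. Then

$$\frac1{1-q}=\frac t{t-1+\delta}\ge\frac t{t-1}-\frac{t\delta}{(t-1)^2}=\frac t{t-1}-\eta,$$

$$\frac1{1-q}\cdot\frac t{(1-tq)k}\le\frac t{t-1}\cdot\frac t{\delta k}=\eta.$$

So Theorem 1(b) gives at least $2+1/(t-1)-2\eta$. ∎

**Additive Bounds.** The proofs use the expansion bound only on open ladders, where every solution has $|p|=m+2\le N$. A guarantee of the form $N+c|p|$ with $0\le c\le k-1$ therefore forces slowdown at least $2-(c+1)/k$.

**Consistent Heuristics.** As in Shimoda and Fukunaga (2025), dividing $h$ by a large constant makes it consistent for unit costs. This does not affect the proofs.

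**Expected Time.** A weaker bound holds if only the expected number of rounds is constrained. Use ladders with no dead states, and fix the algorithm's random choices. Suppose that $U=umk$ layer states are unexpanded after round $T_0$. Order them by when they are expanded in the second run in the proof of Lemma 2. If the $j$th is the key, then $T\ge m+j/k$.

Averaging over all $mk$ keys gives at least $m(u+u^2/2)$ rounds. For a $t$-bounded algorithm, $\mathbb E[u]\ge1-t(m+2)/(mk)$. By Jensen's inequality, a guarantee $\mathbb E[T]\le\alpha R+C$ requires $\alpha\ge3/2-2t/k$.

## 4 Throttled OBAT

On a ladder, OBAT chooses reasonable batches but expands them before it knows whether they are needed. Algorithm 1 forms batches as OBAT does and places them, unexpanded, on a stack called $Pending$. A *throttle* decides which pending states each round expands. A state is *committed* when it is popped and its successors are released to $Open$.

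**Algorithm 1: Throttled OBAT**

```
1  Open ← {s_init}; Closed ← {s_init}; Pending ← empty stack
2  while Open contains no goal:
3      if h(top(Open)) < h(top(Pending)):
4          remove a batch X from Open and push its states on Pending
5      if top(Pending) is unexpanded:
6          in one round, expand top(Pending) and up to k−1 other
           pending states chosen by the throttle; store the successors
7      s ← pop(Pending)                              // s is committed
8      insert succ(s) \ Closed into Open and Closed, with parent s
9  return the path to the goal
```

Every push is followed immediately by a round, which we call an *opening round*. All other rounds are *catch-up rounds*. We write $X_1,\dots,X_r$ for the batches.

**Lemma 3.** The following hold for every throttle.

(a) The committed states form a GBFS run. If each batch consists of the oldest minimum states, stacked with older states on top, this is the FIFO run.

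(b) $X_1,\dots,X_r$ are the batches of some run of OBAT. In particular, $r\le R$.

*Proof.* (a) The set $Open\cup Pending$ is the open list of a sequential search that has expanded the committed states. The $h$-values of the batches strictly decrease towards the top of the stack. So after lines 3–4, $top(Pending)$ has minimum value in this set. The pending states with that value belong to a single batch. Under the stated order, they are older than all states of that value in $Open$, and the oldest is on top.

(b) We construct a run of OBAT alongside Algorithm 1, maintaining three properties:

- Both algorithms have removed the same batches from their open lists.
- $Deferred$ consists of the pending $b$-states.
- OBAT has released the successors of exactly the committed states and the pending $a$-states.

OBAT's open list is then $Open\cup Y$, where $Y$ consists of successors of pending $a$-states. Every state in $Y$ has value at least $h(top(Pending))$, so $Y$ contains no goal.

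Suppose Algorithm 1 pushes $X$. The value of $X$ is smaller than all values in $Y$ and $Deferred$. Hence OBAT's next step is a round, and it can choose $X$.

Suppose Algorithm 1 pops a $b$-state $s$. By (a), $h(s)$ is minimum in $Deferred\cup Open\cup Y$. Hence OBAT's next step is a removal from $Deferred$, and it can choose $s$. When an $a$-state is popped, OBAT does nothing. In each case the three properties are preserved. ∎

Thus Algorithm 1 expands a subset of the states expanded by some run of OBAT, and it inherits OBAT's expansion guarantees.

**The Window Throttle.** Let $1<t\le k$ and $\beta(x)=\min(k,\lfloor x\rfloor)$. The algorithm $\mathrm{OBAT}_W$ uses the FIFO order of Lemma 3(a) and a real-valued window. In round 1 the window is $x_1=t$. Afterwards,

$$x_{i+1}=\begin{cases}\max(t,\;x_i-1)&\text{if round }i+1\text{ is an opening round,}\\ x_i+t-1&\text{if round }i+1\text{ is a catch-up round.}\end{cases}$$

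Round $i$ expands the topmost $\beta(x_i)$ unexpanded pending states, or all of them if there are fewer. These states may come from several batches.

**Example of $\mathrm{OBAT}_W$ Search Behavior.** Let $t=2<k$, and take a long ladder with no dead states. During the descent every round is an opening round, so the window stays at 2. If the ladder is open, the search ends after $2m+2$ expansions. If it is blocked, a sequence of catch-up rounds follows, with windows $3,4,5,\dots$. These rounds clear the remaining $m(k-2)$ layer states in about $m(1-2/k)$ rounds.

## 5 Analysis of Expansions and Rounds of $\mathrm{OBAT}_W$

We first bound the expansions. A catch-up round occurs only when everything expanded in the previous round has been committed, and the resulting slack pays for the larger window.

**Lemma 4.** $\mathrm{OBAT}_W$ expands at most $tN_{\rm fifo}$ states.

*Proof.* For $x\ge t$, define

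$$\Phi(x)=\int_1^{x-t+1}\beta(y)\,dy\;\ge0.$$

Since $\beta$ is nondecreasing,

$$\Phi(x+t-1)-\Phi(x)\le(t-1)\beta(x).\tag{1}$$

We also have

$$\Phi(x)-\Phi(\max(t,x-1))\ge\beta(x)-t.\tag{2}$$

Indeed, for $x\ge t+1$ the left side is $\int_{x-t}^{x-t+1}\beta(y)\,dy=\min(k,x-t)$. For $x<t+1$ it is $x-t$.

Let $n_i$ and $W_i$ be the numbers of commits and expansions before round $i$. For $i=T+1$ use the final totals, and put $x_{T+1}=\max(t,x_T-1)$. We show by induction that

$$tn_i-W_i\ge\Phi(x_i).$$

For $i=1$ both sides are zero.

Suppose round $i+1$ is an opening round, or $i=T$. Round $i$ expands at most $\beta(x_i)$ states and is followed by at least one commit. So the left side falls by at most $\beta(x_i)-t$, and (2) applies.

Suppose round $i+1$ is a catch-up round. Nothing was pushed since round $i$, so the state now on top was pending in round $i$ and was not expanded then. Hence round $i$ expanded exactly $\beta(x_i)$ states, all above this one, and all of them have now been committed. The left side rises by at least $(t-1)\beta(x_i)$, and (1) applies.

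At the end, $W\le tn_{T+1}$, and $n_{T+1}=N_{\rm fifo}$ by Lemma 3(a). ∎

There are exactly $r$ opening rounds, so it remains to count the catch-up rounds. Call a catch-up round *full* if it expands $k$ states, and *short* otherwise.

**Lemma 5.** There are at most $r(1-\lfloor t\rfloor/k)$ full rounds and at most $(r+k)/(t-1)$ short rounds.

*Proof.* The opening round of a batch $X$ expands at least $\min(|X|,\lfloor t\rfloor)$ of its states. So catch-up rounds expand at most $r(k-\lfloor t\rfloor)$ states in total, which gives the first claim. If $t=k$ there are no catch-up rounds, so assume $t<k$.

Call a catch-up round $i$ *low* if $x_{i-1}<k$. Consider the quantity $\min(x_i,k+t-1)$, which starts at $t$. A low round raises it by $t-1$. No catch-up round lowers it, and an opening round lowers it by at most 1. Hence there are at most $(r+k)/(t-1)$ low rounds.

We now map the short rounds injectively to low rounds. A short round $i$ with $x_i<k$ is low, and we map it to itself.

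Any other short round lies in a maximal block of consecutive rounds whose windows are at least $k$. We map it to the first round of that block. This round is low, because $x_1<k$ and only catch-up rounds raise the window. Its own window is at least $k$, so it is not an image of the first kind.

Finally, a block contains at most one short round. Such a round leaves no pending state unexpanded. Every later round of the block is then an opening round that expands its whole batch. ∎

Lemmas 3–5 give the deterministic upper bound.

**Theorem 2.** For $1<t\le k$, $\mathrm{OBAT}_W$ returns the solution of FIFO GBFS, expands at most $tN_{\rm fifo}$ states, and satisfies

$$T\le\Big(2-\frac{\lfloor t\rfloor}k+\frac1{t-1}\Big)R+\frac k{t-1}.$$

Together with Corollary 1, this proves contribution (1).

## 6 $\mathrm{OBAT}_P$: OBAT with Random Probes

The adversary of Theorem 1(b) decides which states are dead after seeing which ones the algorithm has chosen. Random choices prevent this.

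Let $1\le t\le k$ and $\lambda=(t-1)/(k-1)$. Call batch $X_i$ *eager* if $\lfloor\lambda i\rfloor>\lfloor\lambda(i-1)\rfloor$. Exactly $\lfloor\lambda r\rfloor$ batches are eager, so none is when $t=1$. The algorithm $\mathrm{OBAT}_P$ is Algorithm 1 with the following throttle.

- The opening round of an eager batch expands the whole batch.
- In any other batch, a uniformly random member, the *probe*, is placed on top. The opening round expands only the probe.
- A catch-up round expands the rest of the topmost batch.

If the probe is not a progress state, the algorithm may waste expansions on several progress states in the batch. If the probe is a progress state, the algorithm skips non-progress states that worst-case GBFS would expand. We show that in expectation the second effect pays for the first.

We start with a property of GBFS that follows from the bench analysis of Heusner, Keller, and Helmert (2017), and prove it for completeness. Regard every run as beginning with an uncounted dummy progress state $p_0$. Its only successor is $s_{init}$, and its $h$-value exceeds all others.

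**Lemma 6.** At any point of an unfinished GBFS run, let $s$ be the most recently expanded progress state.

(a) The minimum open $h$-value is at most $level(s)$, and hence less than $h(s)$.

(b) If a progress state attains this minimum, then the minimum equals $level(s)$.

*Proof.* (a) Some path from a successor of $s$ to a goal has all its values at most $level(s)$. The first unexpanded state on this path is open.

(b) Let $s'$ be such a progress state. By (a), $s'$ and all states expanded since $s$ have values below $h(s)$. So none of them was open when $s$ was selected. Following parents back from $s'$ therefore gives a path $s,s_1,\dots,s_j=s'$ in which $s_1,\dots,s_{j-1}$ were expanded after $s$. These are non-progress states, so $hwm(s_i)=level(s_i)\le hwm(s_{i+1})$ for $i<j$. Thus

$$level(s)\le hwm(s_1)\le hwm(s')=h(s'),$$

and (a) gives equality. ∎

**Lemma 7.** Suppose Algorithm 1 commits a state $s$ of batch $X$ while other states of $X$ are pending. Then it later commits another state of $X$ if and only if $s$ is not a progress state.

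*Proof.* Suppose $s$ is a progress state. Applying Lemma 6(a) to $s$ and to each later progress state shows that all later commits have values below $h(s)$. None of them is in $X$.

Conversely, suppose no further state of $X$ is committed. All later commits then come from batches above $X$, so their values are below $h(s)$. The same is true of the goal. None of these states was in $Open\cup Pending$ when $s$ was popped. Following parents back from the goal therefore reaches $s$ through states with values below $h(s)$. Hence $level(s)<h(s)$. ∎

For a batch $X$, let $c(X)$ be the number of non-progress states in $X$, plus 1 if $X$ contains a progress state. Note that $c(X)\ge1$. The next lemma compares these counts with a run that exhausts each bench before leaving it, as in the worst-case analysis of Heusner, Keller, and Helmert (2018).

**Lemma 8.** In every run of Algorithm 1, $\sum_{i=1}^r c(X_i)\le N$.

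*Proof.* Let $p_1,\dots,p_\ell$ be the committed progress states, in order. By Lemma 7, every batch that contains a progress state contributes exactly one of them. The last committed state has a goal successor, so it is $p_\ell$.

Let *phase $j$* be the period after the commit of $p_{j-1}$, up to the commit of $p_j$. Put $v_j=level(p_{j-1})$. By Lemmas 3(a) and 6, every batch pushed in phase $j$ has value at most $v_j$, and $h(p_j)=v_j$.

We construct a GBFS run $\sigma$ whose progress states are $p_1,\dots,p_\ell$. Before expanding $p_j$, it will expand every non-progress state of every batch pushed in phases $1,\dots,j$. Its length is then at least $\sum_i c(X_i)$, which proves the lemma.

Suppose $\sigma$ has been constructed up to $p_{j-1}$. Extend it by expanding non-progress states of minimum value for as long as there are any. This generates no goal. When it stops, all minimum open states are progress states, so the minimum is $v_j$ by Lemma 6(b). Hence $\sigma$ has expanded every non-progress state of value at most $v_j$ that it has generated.

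Now take the batches of phase $j$ in order. The parent of a state in such a batch is either one of $p_0,\dots,p_{j-1}$ or a non-progress state of an earlier batch. By induction, $\sigma$ has expanded this parent. So $\sigma$ has generated the whole batch and expanded its non-progress states.

For the same reason, $\sigma$ has generated $p_j$. This state is unexpanded and has the minimum value $v_j$, so $\sigma$ can expand it next. ∎

**Theorem 3.** For $1\le t\le k$, $\mathrm{OBAT}_P$ satisfies $\mathbb E[W]\le tN$. On every run,

$$T\le\Big(2-\frac{t-1}{k-1}\Big)R+1,$$

and $T\le2R$ when $t=1$. Moreover, for every $\varepsilon>0$,

$$\Pr[W\ge(1+\varepsilon)tN]\le\exp\Big(-\frac{\varepsilon^2\,tN}{(2+\varepsilon)k}\Big).$$

*Proof.* An eager batch takes one round, and any other batch takes at most two. So $T\le2r-\lfloor\lambda r\rfloor$, and the time bounds follow from Lemma 3(b).

Fix the topology. Let $w_i$ be the number of states of $X_i$ that are ever expanded. The batch $X_i$ is determined by the random choices for the earlier batches. Let $\mu_i$ be the conditional mean of $w_i$ given those choices. For $i>r$ put $w_i=\mu_i=0$.

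Suppose $X_i$ is not eager. By Lemma 7, $w_i=1$ if the probe is a progress state, and $w_i=|X_i|$ otherwise. In particular, $w_i$ does not depend on later choices. Let $X_i$ have $n$ states, of which $j$ are non-progress states. Then

$$\mu_i=\frac{n-j}n\cdot1+\frac jn\cdot n=j+\frac{n-j}n\le c(X_i).$$

If $X_i$ is eager, then $w_i=\mu_i=|X_i|\le c(X_i)+k-1$. We have $r\le N$ by Lemma 8. Using Lemma 8 again, every run satisfies

$$\sum_i\mu_i\le N+(k-1)\lambda r\le tN.$$

The number of batches is bounded, so $\mathbb E[W]=\mathbb E[\sum_i\mu_i]\le tN$.

The tail bound is the standard Chernoff argument. Let $\theta=\ln(1+\varepsilon)$. Since $0\le w_i\le k$, convexity bounds the conditional mean of $e^{\theta w_i/k}$ by $1+\varepsilon\mu_i/k\le e^{\varepsilon\mu_i/k}$. Iterating over the batches gives

$$\mathbb E\Big[e^{(\theta W-\varepsilon\sum_i\mu_i)/k}\Big]\le1,$$

and hence $\mathbb E[e^{\theta W/k}]\le e^{\varepsilon tN/k}$. Markov's inequality and $(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\ge\varepsilon^2/(2+\varepsilon)$ complete the proof. ∎

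Together with Theorem 1(a), this proves contribution (2). The gap between the two bounds is $(k-t)/(k(k-1))\le1/k$.

## 7 Comparison with PUHF2 and KPGBFS

KPGBFS, the greedy version of the algorithm of Vidal, Bordeaux, and Hamadi (2010), expands the $k$ best open states in each round. PUHF2 adds the constraint that a thread may not take a state whose $h$-value exceeds that of a state currently being expanded. Both can follow several tied progress states at once, which OBAT does not do. This rules out an analogue of Theorems 2 and 3 for them.

**Proposition 1.** Let $1\le t<k$. If $R$ in Definition 1 is replaced by the number of rounds of PUHF2 or of KPGBFS, then every $t$-bounded algorithm has slowdown at least $k/t$.

*Proof.* Let $d$ be large and $n=\lceil kd/t\rceil-1$, so that $tn<kd$ and $n-1>d$. Connect $s_{init}$ to the goal by $k$ disjoint paths, each with $n-1$ intermediate states. Give $s_{init}$ and its successors the value 2, and all other non-goal states the value 1. Then $N=n$.

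With positive probability, a $t$-bounded algorithm expands fewer than $kd$ states. In such a run, it expands fewer than $d$ intermediate states on some path. Shorten this path so that its $d$th intermediate state leads directly to the goal. The run is unchanged, and it takes at least $n$ rounds.

On the shortened topology, PUHF2 and KPGBFS advance along all $k$ paths in every round, because all open states are tied. They finish in $d+1$ rounds. Finally, $n/(d+1)\to k/t$ as $d\to\infty$. ∎

## 8 Conclusion

In the synchronous black-box model, OBAT's speed requires an expansion factor of $k$, but a factor independent of $k$ costs only a constant slowdown. For fixed $t>1$ and $k\to\infty$, the optimal deterministic slowdown tends to $2+1/(t-1)$. With randomization and expansions bounded in expectation, it tends to 2, even for $t=1$.

Our ladders have branching factor about $k$, and a large branching factor is necessary. With at most $\Delta$ successors per state, Algorithm 1 expands at most $1+\Delta(N-1)$ states under any throttle, including the one that expands every batch at once.

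The model gives all expansions the same duration and ignores synchronization costs. We have not evaluated the throttles experimentally or combined them with separate generation and evaluation (Shimoda and Fukunaga 2024). It also remains open what the optimal slowdown is when time is bounded only in expectation. For fixed $t$ and $k\to\infty$, our results place it between $3/2$ and 2.
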